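\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\sd}{\mathbin{\triangle}}

\begin{document}

\title{A Short Proof of the Local Search Guarantee for Word-level Adversarial Textual Attack}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Choosing word substitutes in a textual attack amounts to maximizing a set function, usually not submodular, under partition matroid constraints.
Liu, Lu, Chen and Tang bounded the quality of every local optimum of this problem in terms of the submodularity index.
Their bound is the maximum of two expressions, which they derive separately from five lemmas.
We give a short, self-contained proof of the whole bound.
Adding one explicit quadratic to the objective makes it submodular without changing its marginal gains at the local optimum.
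The classical argument for submodular functions then applies with no error terms, and both expressions are read off from a single inequality.
The proof uses neither matroid theory nor exchange moves, and it yields a slightly stronger bound.
\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{ord-level} attacks probe the robustness of a language model by replacing some words of its input with substitutes.
Once the candidate substitutes are fixed, finding the most damaging replacement is a combinatorial optimization problem \cite{Zang}.
Liu \textit{et al.}~\cite{Liu} attack this problem by local search with insertions, deletions and exchanges.
Their main theorem compares any local optimum with a global one, up to an additive error controlled by the \textit{submodularity index} \cite{Zhou}.

The proof in \cite{Liu} follows two known analyses for submodular functions and pays an error at each use of diminishing returns.
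It rests on five lemmas.
Three are quoted from the literature, including a matroid exchange theorem.
The other two need three telescoping sums with varying error terms.
The two halves of the bound are then assembled separately.

We replace this bookkeeping with two observations.
First, the errors can be removed in advance.
There is a quadratic set function whose mixed second differences all equal one, and which vanishes at the local optimum and at every set one insertion or deletion away.
A suitable multiple of it makes the objective submodular while keeping those moves non-improving.
The four-term coefficient in the theorem then comes from evaluating this quadratic at four sets.
Second, the half of the bound that was proved by matroid exchange follows from the same inequality and one use of the definition of the index.

Section~\ref{sec:related} credits the earlier work on which we build.
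Section~\ref{sec:methods} states the theorem and proves it, and Section~\ref{sec:conclusion} discusses the proof.
The appendix treats a variant of the setting and is not needed for the theorem.

\section{Related Work}
\label{sec:related}
For a non-negative submodular function without constraints, Feige \textit{et al.}~\cite{FMV} showed that a local optimum or its complement attains a third of the maximum.
Lemma~\ref{lem:fmv} below is their argument, which we reproduce in full.
Lee \textit{et al.}~\cite{Lee} handled matroid constraints through exchange moves, with a proof that they credit to Vondr\'ak.

Attack objectives are submodular for some text classifiers under simplifying assumptions \cite{Lei}, but not in general.
Zhou and Spanos~\cite{Zhou} introduced the submodularity index to analyze greedy algorithms for non-submodular functions.
In work on image attacks, Moon \textit{et al.}~\cite[Theorem~1]{Moon} used it to extend the result of \cite{FMV}, obtaining the first expression in Theorem~\ref{the:bound}.
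Liu \textit{et al.}~\cite{Liu} added the second expression by an exchange argument like that of \cite{Lee}.
We know of no other proof of the full theorem.

Making a set function submodular by adding a concave function of the cardinality is a known device; see Iyer and Bilmes~\cite{Iyer}.
The version closest to ours is due to Chierichetti \textit{et al.}~\cite[Lemma~5]{Chier}, who subtract a multiple of $(|X|-|V|/2)^2$, where $V$ is the ground set.
That correction can destroy local optimality.
Our quadratic differs from theirs by a modular function, chosen so that the given local optimum survives.
This choice and the removal of the exchange argument are what is new here.

\section{Methods}
\label{sec:methods}

\subsection{Problem Formulation}
Let the finite set $V$ be partitioned into blocks $B_1,\dots,B_n$, with integer capacities $1\le d_i\le |B_i|$.
The problem is
\begin{equation}
\label{eq:problem}
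\max_{X\subseteq V} f(X)\quad \mathrm{s.t.}\ |X\cap B_i|\le d_i \ \text{ for all } i.
\end{equation}
In a textual attack, $B_i$ holds the substitutes for the $i$-th word and $d_i=1$.
As in \cite{Liu}, the objective is defined on all of $2^V$, is non-negative, and is zero on infeasible sets.

We write $\overline X=V\setminus X$, and $X\sd Y$ for the symmetric difference.
For any set function $h$, the marginal gain of $Y$ at $A$ is $h_Y(A)=h(A\cup Y)-h(A)$, and $h_x$ abbreviates $h_{\{x\}}$.

\begin{definition}
\label{def:sub}
A set function $h$ is submodular if $h_x(A)\ge h_x(B)$ whenever $A\subseteq B$ and $x\notin B$.
\end{definition}

\begin{definition}[{\cite{Zhou}, in the form used in \cite{Liu}}]
\label{def:smi}
For $L\subseteq V$ and an integer $k\ge0$, the submodularity index of $f$ is
\[
\lambda_f(L,k)=\min_{\substack{A\subseteq L\\ Y\subseteq\overline A,\ |Y|\le k}}
\Big[\sum_{x\in Y}f_x(A)-f_Y(A)\Big].
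\]
\end{definition}

Throughout, $\lambda=\lambda_f(V,2)$.
Taking $Y=\varnothing$ shows that $\lambda\le0$.
Taking $Y=\{x,y\}$ shows that, for distinct $x,y\notin A$,
\begin{equation}
\label{eq:pair}
f_x(A)-f_x(A\cup\{y\})\ge\lambda.
\end{equation}

\subsection{Approximation Bound}

\begin{definition}
\label{def:local}
A set $S$ is \emph{stable} for a set function $h$ if $h(S\sd\{x\})\le h(S)$ for all $x\in V$.
It is a \emph{local optimum} if, in addition, $h((S\setminus\{e\})\cup\{v\})\le h(S)$ for all $e\in S$ and $v\notin S$.
\end{definition}

This notion of local optimum is that of \cite[Definition~3]{Liu}.
The search in \cite{Liu} stops at a set that no feasible insertion, deletion or exchange improves.
That set is a local optimum of $f$, because infeasible moves lead to the value zero.

\begin{theorem}[{Liu \textit{et al.}~\cite[Theorem~1]{Liu}}]
\label{the:bound}
If $S$ is a local optimum of $f$ and $C$ is an optimal solution of (\ref{eq:problem}), then
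\[
2f(S)+f(\overline S)\ge f(C)+\max\{\xi\lambda,\ \delta\lambda+\lambda_f(S,b)\},
\]
where $a=|S\setminus C|$, $b=|C\setminus S|$, and
\begin{align*}
\xi&=\tbinom a2+\tbinom b2+|\overline{S\cup C}|\,|S|+b\,|S\cap C|,\\
\delta&=\xi-\tbinom b2+b.
\end{align*}
\end{theorem}

We prove slightly more.
For \textit{every} $f:2^V\to\mathbb R$, every $S$ that is stable for $f$, and every $C\subseteq V$,
\begin{equation}
\label{eq:strong}
\begin{split}
2f(S)+f(\overline S)\ge{}& f(C)+f(\varnothing)+f(V)\\
&+\max\{\xi\lambda,\ (\delta-b)\lambda+\lambda_f(S,b)\}.
\end{split}
\end{equation}
This implies Theorem~\ref{the:bound}, where $f(\varnothing)$, $f(V)$ and $-b\lambda$ are all non-negative.

\subsection{Proof of Theorem 1}
We begin with the submodular case, and then reduce (\ref{eq:strong}) to it.

\begin{lemma}[after Feige \textit{et al.}~\cite{FMV}]
\label{lem:fmv}
Let $S$ be stable for a submodular $g:2^V\to\mathbb R$, and let $C\subseteq V$.
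Then $\Delta=g(S)-g(S\cup C)$ is non-negative, and
\[
2g(S)+g(\overline S)\ge g(C)+g(\varnothing)+g(V)+\Delta.
\]
\end{lemma}

\begin{proof}
If $A\supseteq S$ and $x\notin A$, then $g_x(A)\le g_x(S)\le0$.
Hence $g(S\cup C)\le g(S)$.
If $A\subseteq S$ and $x\in S\setminus A$, then $g_x(A)\ge g_x(S\setminus\{x\})\ge0$.
Hence $g(S\cap C)\le g(S)$.

Split $\overline S$ into $Q=C\setminus S$ and $T=\overline{S\cup C}$.
Applying Definition~\ref{def:sub} to the elements of $Q$ and of $T$ one at a time gives
\begin{align*}
g(\overline S)-g(\varnothing)&=g_Q(\varnothing)+g_T(Q)\\
&\ge g_Q(S\cap C)+g_T(S\cup C)\\
&=g(C)-g(S\cap C)+g(V)-g(S\cup C)\\
&\ge g(C)+g(V)-2g(S)+\Delta.\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of (\ref{eq:strong}), and hence of Theorem~\ref{the:bound}]
Let $g=f+\lambda q$, where
\[
q(X)=\tfrac12\big[(|X|-|S|)^2-|X\sd S|\big].
\]
Since $q$ vanishes at $S$ and at each $S\sd\{x\}$, the set $S$ is stable for $g$.
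For $x\notin A$, the gain $q_x(A)$ is $|A|-|S|+1$ if $x\in S$, and $|A|-|S|$ otherwise.
So adding a new element $y\ne x$ to $A$ changes $\lambda q_x(A)$ by exactly $\lambda$, while by (\ref{eq:pair}) it raises $f_x(A)$ by at most $-\lambda$.
Thus $g_x(A)$ never increases as $A$ grows; that is, $g$ is submodular.

From the definition of $q$,
\begin{gather*}
q(C)=\tbinom a2+\tbinom b2-ab,\\
q(\varnothing)+q(V)-q(\overline S)=|\overline S|\,|S|.
\end{gather*}
These two numbers add up to $\xi$, because $|\overline S|=|\overline{S\cup C}|+b$ and $|S|-a=|S\cap C|$.
Therefore Lemma~\ref{lem:fmv}, applied to $g$, reads
\begin{equation}
\label{eq:master}
2f(S)+f(\overline S)\ge f(C)+f(\varnothing)+f(V)+\xi\lambda+\Delta.
\end{equation}
As $\Delta\ge0$, this gives the first expression in (\ref{eq:strong}).
For the second, use $q(S\cup C)=\binom b2$, then $f_x(S)\le0$ for $x\notin S$, and then Definition~\ref{def:smi}:
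\begin{align*}
\Delta+\tbinom b2\lambda&=-f_{C\setminus S}(S)\\
&\ge\sum_{x\in C\setminus S}f_x(S)-f_{C\setminus S}(S)\ \ge\ \lambda_f(S,b).
\end{align*}
Since $\xi-\binom b2=\delta-b$, we get $\xi\lambda+\Delta\ge(\delta-b)\lambda+\lambda_f(S,b)$, as required.
\end{proof}

\section{Conclusion and Discussion}
\label{sec:conclusion}
The guarantee of \cite{Liu} follows from the classical inequality for submodular functions, applied once to $f+\lambda q$.
No approximate form of diminishing returns beyond (\ref{eq:pair}) has to be developed.
The proof also keeps the terms $f(\varnothing)+f(V)$, lowers $\delta$ by $|C\setminus S|$, and covers searches that make only insertions and deletions.

It also explains the coefficient $\xi$: this is the amount by which $q$ itself violates the submodular inequality.
Indeed, for $f=q$ and $|V|\ge2$ we have $\lambda=-1$ and $g=0$, so (\ref{eq:master}) is an equality with $\Delta=0$.
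Consequently $\xi$ cannot be lowered in (\ref{eq:strong}), for any pair $S,C$.

\appendix[Objectives That Do Not Vanish on Infeasible Sets]
The convention that $f$ is zero on infeasible sets ensures that the search stops at a stable set.
One may prefer another extension of $f$ to these sets, since the extension affects the index.
The second half of Theorem~\ref{the:bound} then still follows from (\ref{eq:strong}).
Exchange moves and the term $b$ in $\delta$ enter only at this point.
The pairing below is the partition case of the exchange argument in \cite{Lee,Liu}.

\begin{corollary}
Let $f:2^V\to\mathbb R$ be non-negative, and let $S$ and $C$ be feasible.
If no feasible insertion, deletion or exchange improves $S$, then
\[
2f(S)+f(\overline S)\ge f(C)+\delta\lambda+\lambda_f(S,b).
\]
\end{corollary}

\begin{proof}
Put $\gamma_x=f(S\sd\{x\})-f(S)$ and $\ell(X)=\sum_{x\in X\sd S}\gamma_x$.
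Then $S$ is stable for $f-\ell$.
Each element has a constant marginal gain under $\ell$, so $f-\ell$ has the same indices as $f$.
Also $\ell(S)=0$ and $\ell(\overline S)=\ell(\varnothing)+\ell(V)$.
By (\ref{eq:strong}) for $f-\ell$, it therefore suffices to show that $\ell(C)\le-b\lambda$.

In a block with $|S\cap B_i|=d_i$ we have $|C\cap B_i|\le|S\cap B_i|$.
So each $v\in(C\setminus S)\cap B_i$ can be paired with its own $e\in(S\setminus C)\cap B_i$.
Exchanging $e$ for $v$ is feasible, and (\ref{eq:pair}) with $A=S\setminus\{e\}$ gives
\[
\gamma_v+\gamma_e\le f((S\setminus\{e\})\cup\{v\})-f(S)-\lambda\le-\lambda.
\]
For every unpaired $x\in C\sd S$, the set $S\sd\{x\}$ is feasible, so $\gamma_x\le0$.
There are at most $b$ pairs and $-\lambda\ge0$, whence $\ell(C)\le-b\lambda$.
\end{proof}

\begin{thebibliography}{9}

\bibitem{Zang}
Y.~Zang, F.~Qi, C.~Yang, Z.~Liu, M.~Zhang, Q.~Liu, and M.~Sun, ``Word-level textual adversarial attacking as combinatorial optimization,'' in \emph{Proc. ACL}, 2020. arXiv:1910.12196.

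\bibitem{Liu}
S.~Liu, N.~Lu, C.~Chen, and K.~Tang, ``Efficient combinatorial optimization for word-level adversarial textual attack,'' arXiv:2109.02229, 2021.

\bibitem{Zhou}
Y.~Zhou and C.~J. Spanos, ``Causal meets submodular: Subset selection with directed information,'' in \emph{Advances in Neural Information Processing Systems 29}, 2016, pp. 2649--2657.

\bibitem{FMV}
U.~Feige, V.~S. Mirrokni, and J.~Vondr\'ak, ``Maximizing non-monotone submodular functions,'' \emph{SIAM J. Comput.}, vol.~40, no.~4, pp. 1133--1153, 2011.

\bibitem{Lee}
J.~Lee, V.~S. Mirrokni, V.~Nagarajan, and M.~Sviridenko, ``Non-monotone submodular maximization under matroid and knapsack constraints,'' in \emph{Proc. STOC}, 2009. arXiv:0902.0353.

\bibitem{Lei}
Q.~Lei, L.~Wu, P.-Y. Chen, A.~G. Dimakis, I.~S. Dhillon, and M.~Witbrock, ``Discrete adversarial attacks and submodular optimization with applications to text classification,'' arXiv:1812.00151, 2018.

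\bibitem{Moon}
S.~Moon, G.~An, and H.~O. Song, ``Parsimonious black-box adversarial attacks via efficient combinatorial optimization,'' in \emph{Proc. ICML}, 2019. arXiv:1905.06635.

\bibitem{Iyer}
R.~Iyer and J.~Bilmes, ``Algorithms for approximate minimization of the difference between submodular functions, with applications,'' in \emph{Proc. UAI}, 2012.

\bibitem{Chier}
F.~Chierichetti, A.~Dasgupta, and R.~Kumar, ``On additive approximate submodularity,'' arXiv:2010.02912, 2020.

\end{thebibliography}

\end{document}
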